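\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The cost of Hebbian specificity:\\ crosstalk between noisy synapses can speed up\\ the learning of a higher-order correlation}
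\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hebbian plasticity is not perfectly synapse-specific, and the resulting crosstalk has been proposed as the main obstacle to learning higher-order correlations. We ask how fast the best possible rule can learn, with and without crosstalk. A neuron receives independent samples of $n$ white inputs. They are Gaussian except along one random direction, where the likelihood ratio is square integrable and the first non-Gaussian moment has order $k$. Each synapse adds a bounded increment to a noisy register that can be read accurately only on a slow time scale. The rule is otherwise arbitrary. Crosstalk has range $r$ and strength $\varepsilon$ if an increment may depend on $r$ inputs, but stays within $\varepsilon$ of a function of the synapse's own input and the neuron's output. For even $k\ge4$ and a fixed noise level, we prove that the optimal number of samples is
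$$\frac{n^{k-1}}{1+\varepsilon^2r^{k/2-1}}$$
up to logarithmic factors. In particular, every synapse-specific rule in this class needs order $n^3$ samples to learn from kurtosis. Leakage of updates through an error matrix cannot lower this bound, whereas crosstalk that shifts the plasticity threshold can lower it to $n^2$. The lower bound uses no computational hypothesis and allows the weights to change after every sample. The upper bound is attained by Oja's rule gated by the pooled activity of neighboring synapses, followed by a short refinement. It holds in the presence of ``error-onto-all'' leakage of any fixed quality. For odd $k$ we prove only a lower bound.
\end{abstract}

\section{Introduction}

A Hebbian synapse changes according to two signals, its own input and the output of the cell. Rules of this form can extract principal components \cite{Oja} and, when they are nonlinear, independent components \cite{HO}. Real synapses are less isolated than this description suggests. Long term potentiation (LTP) induced at one site can spread to inactive synapses nearby \cite{EB}, and it can lower the threshold for inducing LTP at neighboring spines \cite{HS}.

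R\u{a}dulescu, Cox and Adams \cite{RCA} described such inspecificity by an error matrix that redistributes the Hebbian updates. They showed that it gradually degrades learning in the Oja model. Their larger concern was with correlations of order higher than two. They proposed that crosstalk is what limits the learning of these correlations, and that cortical circuitry exists largely to suppress it. Crosstalk was later found to destabilize particular nonlinear rules \cite{CA,Elliott}. In this line of work a perfectly specific synapse is the ideal, and the two experimental effects above are treated as equivalent.

Specific rules have a difficulty of their own. The standard nonlinear Hebb rule needs about $n^3$ samples to find a direction of nonzero kurtosis among $n$ inputs \cite{RB,BGJ,RBG}. This has been put forward as a limit on the useful number of synapses per neuron \cite{Brito}. Nonlocal algorithms need only about $n^2$ samples \cite{DH,RBG}. The known $n^3$ bounds concern particular update rules. They leave open whether a better nonlinearity, learning schedule or homeostatic mechanism could close the gap.

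We show that for noisy, slowly read synapses with bounded increments, the gap is caused by specificity itself. For white inputs with one random non-Gaussian direction of even order, we determine the optimal learning time as a function of the range and strength of crosstalk, up to logarithmic factors (Theorem \ref{thm:law}). The lower bound (Theorem \ref{thm:lower}) holds for all rules in the class simultaneously. The upper bound (Theorem \ref{thm:oja}) comes from a linear Oja neuron whose plasticity is gated by nearby activity. The two forms of crosstalk turn out to be inequivalent: spread of the update cannot improve on the exponent $k-1$, while modulation of the threshold can reduce it to $k/2$. We compare these results with earlier work in the Discussion. Complete proofs are in Texts S1--S3.

\section{Overview}

The neuron has inputs $\bx\in\R^n$, weights $\bw\in\R^n$ and output $y=\bw^T\bx$. The inspecific Oja model of \cite{RCA} adds $\gamma y\bE\bx$ to $\bw$ and then normalizes, where $\gamma$ is the learning rate and $\bE$ is the error matrix. Its averaged dynamics select the leading eigenvector of $\bE{\bf C}$, where ${\bf C}$ is the input covariance. The \emph{error-onto-all} matrix of quality $Q$ has diagonal entries $Q$ and off-diagonal entries $(1-Q)/(n-1)$. Equivalently,
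\begin{equation}\label{eq:E}
\bE=Q'\bI+(1-Q')\be\be^T,\qquad Q'=\frac{nQ-1}{n-1},\qquad \be=\frac{(1,\dots,1)^T}{\sqrt n}.
\end{equation}
The case $Q=1$ has no leakage.

To isolate higher-order structure we use the standard model with a single non-Gaussian component. Let $Z$ be a standard normal variable. A real random variable $s$ is a \emph{source of order $k\ge3$} if its first $k-1$ moments equal those of $Z$ and
$$\kappa=\EE s^k-\EE Z^k$$
is finite and nonzero. For a unit vector $\ba$, let $P_\ba$ be the law of
$$\bx=s\,\ba+(\bI-\ba\ba^T){\bf g},$$
where ${\bf g}$ is a standard Gaussian vector independent of $s$. Then ${\bf C}=\bI$, so pairwise correlations say nothing about $\ba$. We call the source \emph{regular} if it has a density $1+h$ with respect to the law of $Z$, with
$$\chi^2=\EE\,h(Z)^2<\infty .$$
For example, the uniform law on $[-\sqrt3,\sqrt3]$ is a regular source of order 4.

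The feature $\ba$ is drawn uniformly from the unit sphere, independently of the wiring. Given $\ba$, the inputs $\bx(1),\bx(2),\dots$ are independent samples from $P_\ba$, each presented once. Performance is measured by the angle $\theta\in[0,\pi/2]$ between the line of $\ba$ and the line of the learned vector. A random guess gives $\cos\theta$ of order $n^{-1/2}$. Throughout,
$$p=\lfloor (k-1)/2\rfloor ,$$
so that $p=k/2-1$ for even $k$.

\section{Methods}

\subsection{Plasticity rules}

It was argued in \cite{RCA} that a synapse accumulates coincidences in a register, and that the register is only slowly translated into a weight. We turn this picture into a class of learning rules. The cell has $d$ registers, each attached to one input. The basic case is $d=n$, and further registers can hold quantities such as sliding thresholds. Starting from $R(0)=0$, the registers evolve by
\begin{equation}\label{eq:R}
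R(t)=R(t-1)+\cE(t)\,\phi_t(\bx(t))+\sigma\xi(t).
\end{equation}
Here $\phi_t:\R^n\to[-1,1]^d$ is the vector of increments, $\cE(t)$ is a $d\times d$ matrix of operator norm at most 1, and $\sigma>0$ is the noise level. The cell has access to the read-outs
\begin{equation}\label{eq:O}
O(t)=\begin{cases}R(t)&\text{if $N$ divides $t$},\\ R(t)+\sigma N\xi'(t)&\text{otherwise},\end{cases}
\qquad N=\lceil d/\sigma^2\rceil .
\end{equation}
All the $\xi(t)$ and $\xi'(t)$ are independent standard Gaussian vectors.

Before step $t$, a \emph{rule} chooses $\bw(t)$, $\phi_t$ and $\cE(t)$. These may be arbitrary measurable functions of $O(1),\dots,O(t-1)$ and of independent internal randomness. After $T$ steps the rule produces a unit vector in the same way. No restriction is placed on this computation. It may therefore include normalization, homeostasis, variable learning rates, weight perturbation and averaging over time.

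A rule that uses only the exact read-outs is a batch rule. A rule with $\bw(t+1)=\bw(1)+\gamma O(t)$ is an online rule whose weights fluctuate from trial to trial by about $\gamma n/\sigma$. For fixed $\sigma$ and the rates $\gamma\lesssim n^{-2}$ used to learn from kurtosis \cite{BGJ}, this is much smaller than a typical weight $n^{-1/2}$. Some limit on the read-out is needed for locality to have any content. Without it, the cell could copy each input vector into its registers and process it centrally.

\subsection{Error spread}

Crosstalk enters \eqref{eq:R} in two places.

\medskip\noindent 1. {\bf Leakage.} The matrix $\cE(t)$ redistributes increments that have already been computed. Every doubly stochastic matrix has norm at most 1. The error matrices of \cite{RCA} are therefore included, as are random ones generated by synaptic turnover.

\medskip\noindent 2. {\bf Threshold crosstalk.} Activity at other synapses alters the increment itself. A rule has \emph{range} $r\in\{1,\dots,n\}$ and \emph{strength} $\varepsilon\in[0,1]$ if, for every $t$ and every register $i$:
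\begin{itemize}
\item $\phi_{t,i}$ is a function of $y=\bw(t)^T\bx$ and of at most $r$ inputs, one of which is the register's own input;
\item $|\phi_{t,i}-\psi_{t,i}|\le\varepsilon$ everywhere, for some function $\psi_{t,i}$ of the register's own input and $y$, with values in $[-1,1]$.
\end{itemize}
The $r$ inputs may be chosen anew at every step. The rule is \emph{synapse-specific} if $r=1$ or $\varepsilon=0$.

\subsection{The gated Oja rule}

Let $k=2p+2$ be even. Give each synapse $i$ a neighborhood $\cN_i$ of exactly $r$ inputs, with $i\in\cN_i$. It could be, for instance, the set of the $r$ nearest synapses on the dendrite. Define
\begin{equation}\label{eq:gate}
z_i=\frac1{\sqrt r}\sum_{j\in\cN_i}(x_j^2-1),\qquad g_i=z_i^{\,p}-c_r,\qquad \bG=\operatorname{diag}(g_1,\dots,g_n).
\end{equation}
The constant $c_r$ is the mean of $x_i^2z_i^{\,p}$ for standard Gaussian inputs. The exponent $p$ plays the part of a Hill coefficient.

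The initial weight vector is uniform on the sphere. The weights are held fixed during an epoch of $N$ samples, and are then updated by
\begin{equation}\label{eq:oja}
\bw\mapsto\frac{\bw+\gamma\Delta}{\|\bw+\gamma\Delta\|},\qquad
\Delta=\sgn(\kappa)\,\bE\sum_{t\in\text{epoch}}y(t)\,\bG(\bx(t))\,\bx(t)+\sigma_1\sqrt N\,\xi .
\end{equation}
Here $\xi$ is a fresh standard Gaussian vector and $\sigma_1\ge0$. For $N=1$ and $\sigma_1=0$ this is the inspecific Oja rule with each coincidence $yx_i$ multiplied by a gate. For kurtosis, the gated coincidence is proportional to
$$y\,x_i\Big(\sum_{j\in\cN_i}x_j^2-(r+2)\Big).$$
So when $\kappa>0$, a coincidence potentiates if the local activity is above a fixed threshold, and depresses otherwise.

\section{Results}

\subsection{A limit on all rules}

\begin{thm}\label{thm:lower}
Let the source be regular and of order $k\ge3$, and let $n\ge2$. Consider any rule \eqref{eq:R}--\eqref{eq:O} with $d$ registers, noise level $\sigma$, range $r$ and strength $\varepsilon$. After $T$ samples, for every $m>0$,
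$$\PP(\cos\theta\ge m)\le\frac1{nm^2}+C\left(\frac{\chi^2\,d\,T\,(1+\varepsilon^2r^{p})}{\sigma^2n^{k}}\right)^{1/3},$$
where $C$ depends only on $k$. The bound remains true if the inputs seen by each register are replaced by arbitrary linear combinations of inputs.
\end{thm}

With $d=n$ and a fixed source and noise level, a synapse-specific rule thus does no better than a random guess while $T=o(n^{k-1})$. The leakage matrices do not appear in the bound.

The proof has three parts. First, the mean of a bounded function of $r$ linear forms varies with $\ba$ by only about $r^{p/2}n^{-k/2}$. Second, the noise in a window of $N$ steps can be rearranged so that a fixed fraction of it falls on any one chosen sample. This controls the effect of replacing that sample, however the rule adapts afterwards. Third, the effects of different windows add in squared Hellinger distance.

\subsection{Learning with threshold crosstalk}

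The gate replaces the uninformative covariance $\bI$ by a matrix of rank one. We show in Text S3 that, under $P_\ba$,
\begin{equation}\label{eq:M}
\EE\,[\bG\bx\bx^T]=\kappa\,\bD\ba\ba^T,\qquad \bD=\operatorname{diag}\Big(r^{-p/2}\Big(\sum_{j\in\cN_i}a_j^2\Big)^p\Big).
\end{equation}
As in the inspecific Oja model, the neuron learns the leading eigenvector of $\bE$ times an effective covariance, which here is $\bE\bD\ba$. For large $r$ the matrix $\bD$ is nearly scalar, with entries close to $r^{p/2}n^{-p}$. The fluctuations of the gate do not grow with $r$. Pooling therefore improves the ratio of drift to noise by a factor $r^{p/2}$.

\begin{thm}\label{thm:oja}
Fix an even $k\ge4$, a source of order $k$ with $\EE s^{2k}<\infty$, a quality $Q\in(0,1]$, and $\delta\in(0,1)$. There are constants $c,C>0$ with the following property. Let $n\ge C$, $1\le r\le n$, $1\le N\le n^2$ and $\sigma_1\ge0$, and take any neighborhoods of size $r$. Run \eqref{eq:oja} with the error matrix \eqref{eq:E} and with
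$$\gamma=\frac{c\,r^{p/2}}{(1+\sigma_1^2)\,n^{p+1}} .$$
Then after a deterministic number
$$T\le C(1+\sigma_1^2)\,\frac{n^{k-1}\log n}{r^{k/2-1}}$$
of samples, $\tan\theta\le\delta+C/\sqrt r$ with probability at least $1-\delta$.
\end{thm}

Regularity is not needed here, so binary and Laplace sources are included.

\subsection{The optimal learning time}

To place the gated rule in the class \eqref{eq:R}--\eqref{eq:O}, we rescale and clip its increments. A short synapse-specific stage then removes the residual error $C/\sqrt r$. The two bounds now meet.

\begin{thm}\label{thm:law}
Fix an even $k\ge4$, a regular source of order $k$, $\sigma\in(0,1]$, $Q\in(0,1]$ and $\delta\in(0,1)$. There are constants $c,C>0$ such that the following holds for all $n\ge C$, $1\le r\le n$ and $\varepsilon\in[0,1]$. Consider rules with $d=n$ registers, noise level $\sigma$, range $r$ and strength $\varepsilon$, and put
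$$T_0=\frac{n^{k-1}}{1+\varepsilon^2r^{k/2-1}} .$$
\begin{enumerate}
\item[(a)] Every such rule that uses at most $cT_0$ samples has $\PP(\cos\theta\ge\delta)\le\delta$, whatever its leakage matrices.
\item[(b)] Let the leakage be given by \eqref{eq:E}, and prescribe any neighborhoods of size $r$. Then some such rule uses at most $CT_0(\log n)^{k+1}$ samples and has $\PP(\cos\theta\ge1-\delta)\ge1-\delta$.
\end{enumerate}
\end{thm}

For kurtosis, $T_0=n^3/(1+\varepsilon^2r)$. At full strength the speed-up is proportional to the number of synapses that influence one another.

\section{Discussion}

\subsection{Relation to earlier work}

The exponent $k-1$ was found for Hebbian independent component analysis, with $k=3,4$, by Rattray and Basalyga \cite{RB}. Ben Arous, Gheissari and Jagannath \cite{BGJ} proved it for online stochastic gradient descent with small steps in a wide class of models. Ricci, Bardone and Goldt \cite{RBG} applied their result to a non-Gaussian component and also analyzed FastICA. These results follow the trajectory of a given algorithm. Theorem \ref{thm:lower} instead bounds the information that any rule in our class can collect.

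Lower bounds that are not tied to one algorithm are known for statistical queries \cite{DKS} and for bounded memory \cite{DH}. For one pass and nearly linear memory, Dudeja and Hsu \cite{DH} obtain the exponent $k/2$ for even $k$, provided the non-Gaussian signal is sufficiently small as a function of $n$. Their algorithms may apply any function to a whole input vector, so the bound does not distinguish local from nonlocal rules. Our class is more restricted in how it stores information. In return, the bound rises to $n^{k-1}$ for specific rules, and it holds for a fixed source.

The case $r=n$ of the gate is not new as an estimator. Weighting the covariance by $\|\bx\|^2$ is Cardoso's fourth-order blind identification \cite{Cardoso}. Bahroun, Chklovskii and Sengupta \cite{BCS} derived from it a network whose plasticity is modulated by total output activity. Partial trace and smoothing methods attain the exponent $k/2$ in related problems \cite{HSSS,DNGL,DPLB}. Joshi et al.\ \cite{JKMS} traced the slowness of gradient descent in single-index models to its neglect of $\|\bx\|$. What we add is the lower bound over all rules in the class, and the matching dependence on $r$ and $\varepsilon$.

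Three ingredients of the proofs adapt known techniques. Lemma \ref{lem:var} uses the Hermite expansions familiar from \cite{DKS}. Lemma \ref{lem:chain} is a weak form of the subadditivity of Hellinger distance \cite{Jayram,FKQR}. Lemma \ref{lem:dyn} follows the second-moment approach to Oja's algorithm of \cite{JJKNS}.

\subsection{Leakage and thresholds}

In \cite{RCA} it was argued that a lowered LTP threshold cannot be told apart from a spread of LTP. When the threshold follows the pooled, unsigned activity of the neighbors, the two have different consequences for learning time. The order of the operations matters. An increment computed from $x_i$, $y$ and one \emph{linear} pool of the neighbors has range 2 in the sense of the last sentence of Theorem \ref{thm:lower}. It cannot improve the exponent, however steep the nonlinearity that follows. The gate \eqref{eq:gate} succeeds because it rectifies the inputs before pooling them.

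Our results do not conflict with the instabilities found in \cite{CA,Elliott}, which concern other rules. They do show that, for the inputs considered here, error-onto-all leakage of any fixed quality can be tolerated without a proofreading circuit.

The parameters have a simple interpretation in the case of kurtosis. If each neighbor shifts the gate by $b\,x_j^2$, the centered gate has typical size $b\sqrt r$. Identifying this with $\varepsilon$ gives $T_0=n^3/(1+(rb)^2)$ for $b\le r^{-1/2}$. The crossover is at $rb\approx1$. For $r=n$ this is also the point at which the quality $1/(1+nb)$ of \cite{RCA} begins to fall. Crowding synapses on a dendrite can thus have opposite effects through the two kinds of crosstalk.

\subsection{Limitations}

The gate is an idealization. It acts instantaneously and reverses the sign of plasticity, and we have not derived it from calcium dynamics. We treat exactly white inputs with one non-Gaussian direction. The lower bound depends on the noise and slow read-out in \eqref{eq:R}--\eqref{eq:O}, and on each sample being seen only once. For odd $k$, Theorem \ref{thm:lower} holds, but we have not proved a matching upper bound and do not expect the dependence on $r$ to be sharp.

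\section{Conclusions}

For noisy, slowly read synapses with bounded increments, perfect specificity is costly. In the model studied here it forces order $n^{k-1}$ samples for a correlation of order $k$, whichever rule is used. For even $k$, threshold crosstalk reduces this cost by the factor $1+\varepsilon^2r^{k/2-1}$, up to logarithms, and no rule in the class does better. Whether interaction between synapses helps or harms therefore depends on the stage of plasticity at which it acts.

\clearpage
\section*{Text S1 -- What a local increment can detect}

We write $\EE_\ba$ for expectation under $P_\ba$, and $\EE_0$ for expectation under the standard Gaussian law $P_0$. The symbols $\Av$ and $\Var_\ba$ denote the mean and variance over the uniform feature $\ba$. Let $\bar P=\Av P_\ba$, with expectation $\bar\EE$. In Texts S1 and S2 the source is regular, and constants $C$ depend only on $k$.

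\begin{lemma}\label{lem:var}
Let $f\in L^2(P_0)$ depend on $\bx$ through at most $\rho$ linear forms. Then
$$\Var_\ba(\EE_\ba f)\le C\chi^2\,\frac{\rho^{\,p}}{n^k}\,\EE_0f^2 .$$
\end{lemma}

\begin{proof}
We may assume that $f(\bx)=f(\Pi\bx)$ for an orthogonal projection $\Pi$ of rank $\rho$, with $1\le\rho\le n$. Expand $h$ in orthonormal Hermite polynomials, with coefficients $\hat h_j$. Then $\hat h_j=0$ for $j<k$, and $\sum_j\hat h_j^2=\chi^2$. The Hermite coefficients of $f$ are symmetric $j$-tensors $f_j$ on the range of $\Pi$, with $\sum_j\|f_j\|^2=\EE_0f^2$. Since $dP_\ba/dP_0=1+h(\ba^T\bx)$,
$$\EE_\ba f=\EE_0f+\sum_{j\ge k}\hat h_j\langle f_j,\ba^{\otimes j}\rangle .$$
By the Minkowski and Cauchy--Schwarz inequalities, it is enough to prove that
\begin{equation}\label{eq:goal}
\Var_\ba\langle U,\ba^{\otimes j}\rangle\le C\rho^{\,p}n^{-k}
\end{equation}
for all $j\ge k$ and all symmetric $j$-tensors $U$ of norm 1 on the range of $\Pi$.

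Let $\Lambda_j$ be the supremum of $\Av\langle U,\ba^{\otimes j}\rangle^2$ over such $U$. Write $\ba={\bf g}/\|{\bf g}\|$ with ${\bf g}$ standard Gaussian. Since $\|{\bf g}\|$ is independent of $\ba$ and $\EE\|{\bf g}\|^{2j}\ge n^j$,
$$\Av\langle U,\ba^{\otimes j}\rangle^2\le n^{-j}\,\EE\langle U,{\bf g}^{\otimes j}\rangle^2 .$$
By Wick's formula the last expectation is a sum over $(2j-1)!!$ pairings. Each pairing contributes $\|\operatorname{tr}^lU\|^2$ for some $l\le j/2$, where $\operatorname{tr}$ contracts two indices. A contraction multiplies the squared norm by at most $\rho$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_j\le(2j-1)!!\;\rho^{\lfloor j/2\rfloor}n^{-j}.
\end{equation}

Since $\rho\le n$, this proves \eqref{eq:goal} for $j=k+1$ and $j=k+2$, and also for $j=k$ when $k$ is odd. When $k$ is even, we apply the Poincar\'e inequality on the sphere. Writing $U_i$ for the slices of $U$, it gives
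$$\Var_\ba\langle U,\ba^{\otimes k}\rangle\le\frac{k^2}{n-1}\sum_i\Av\langle U_i,\ba^{\otimes(k-1)}\rangle^2\le\frac{k^2}{n-1}\Lambda_{k-1}\le C\rho^{\,p}n^{-k}.$$

It remains to treat $j>k+2$. The number $\Lambda_j$ is the squared norm of the map $U\mapsto\langle U,\ba^{\otimes j}\rangle$ into $L^2$ of the sphere. It is therefore the norm of the integral operator with kernel $(\ba^T\Pi\ba')^j$. Let $l$ be the even one of $k+1$ and $k+2$. For $j\ge l$ we have $|(\ba^T\Pi\ba')^j|\le(\ba^T\Pi\ba')^l$ pointwise. Thus $\Lambda_j\le\Lambda_l$, and \eqref{eq:goal} follows from \eqref{eq:Lambda}.
\end{proof}

We use the Hellinger distance $H$, defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is a metric, and it does not increase when the same Markov kernel is applied to both laws. It also dominates the total variation distance $\TV$. Put
$$\Gamma=\chi^2(1+\varepsilon^2r^p)\,n^{-k}.$$

\begin{lemma}\label{lem:one}
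Let $\phi,\psi:\R^n\to[-1,1]^d$ satisfy $|\phi_i-\psi_i|\le\varepsilon$ for all $i$. Suppose that each $\psi_i$ depends on at most two linear forms, and that the pair $(\phi_i,\psi_i)$ depends on at most $r+1$. Let $\tau^2\ge d/2$, and let $\Xi$ be an independent standard Gaussian vector. Denote by $L_\ba$ and $\bar L$ the laws of $\phi(\bx)+\tau\Xi$ for $\bx\sim P_\ba$ and $\bx\sim\bar P$. Then
$$\Av H^2(L_\ba,\bar L)\le C\,\Gamma\,d/\tau^2 .$$
\end{lemma}

\begin{proof}
Subtract the constant vector $\bar\EE\phi$ from both $\phi$ and $\psi$. This does not change the distance. Now $|\phi_i|\le2$, $|\psi_i|\le2$, $\bar\EE\phi=0$ and $\bar\EE\|\phi\|^2\le d$. With respect to the law $\nu$ of $\tau\Xi$, the density of $L_\ba$ is
$$\pi_\ba(\zeta)=\EE_\ba\exp\Big(\frac{\phi^T\zeta}{\tau^2}-\frac{\|\phi\|^2}{2\tau^2}\Big),$$
and the density of $\bar L$ is $\bar\pi=\Av\pi_\ba$. Jensen's inequality gives $\bar\pi\ge e^{-d/(2\tau^2)}\ge e^{-1}$. Therefore
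\begin{align*}
H^2(L_\ba,\bar L)&\le e\int(\pi_\ba-\bar\pi)^2\,d\nu\\
&=e\iint e^{\phi(\bx)^T\phi(\bx')/\tau^2}\,(P_\ba-\bar P)(d\bx)\,(P_\ba-\bar P)(d\bx')\\
&=e\sum_{j\ge1}\frac1{j!\,\tau^{2j}}\sum_{I\in\{1,\dots,d\}^j}\big(\EE_\ba\phi_I-\bar\EE\phi_I\big)^2,
\end{align*}
where $\phi_I=\phi_{i_1}\cdots\phi_{i_j}$.

Split $\phi_I=\psi_I+(\phi_I-\psi_I)$. The first term is bounded by $2^j$ and depends on at most $2j$ linear forms. The second is bounded by $j2^{j-1}\varepsilon$ and depends on at most $j(r+1)$ linear forms. Lemma \ref{lem:var} gives $\Var_\ba(\EE_\ba\phi_I)\le C4^jj^{p+2}\Gamma$. Hence
$$\Av H^2(L_\ba,\bar L)\le C\Gamma\sum_{j\ge1}\frac{j^{p+2}}{j!}\Big(\frac{4d}{\tau^2}\Big)^j\le C\Gamma\frac d{\tau^2},$$
where the last step uses $d/\tau^2\le2$.
\end{proof}

\section*{Text S2 -- Information accumulated by a rule}

We divide time into windows of $N$ steps, each ending in an exact read-out. Number the steps of a window $1,\dots,N$. By \eqref{eq:R} and \eqref{eq:O},
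\begin{equation}\label{eq:dO}
O(t)-O(t-1)=\cE(t)\phi_t(\bx(t))+Y_t,\qquad Y_t=\sigma\xi(t)+\sigma N\big(\xi'(t)-\xi'(t-1)\big),
\end{equation}
with the convention $\xi'(0)=\xi'(N)=0$. The noise $Y$ is independent from one window to the next.

\begin{lemma}\label{lem:noise}
Let $\tau^2=\sigma^2N/2$ and fix $l\in\{1,\dots,N\}$. Then $(Y_t)_{t\le N}$ has the same law as $(Y'_t+\tau\Xi\,1_{t=l})_{t\le N}$, where $Y'$ is a centered Gaussian process and $\Xi$ is an independent standard Gaussian vector.
\end{lemma}

\begin{proof}
The $d$ coordinates are independent, so we consider one of them. For $f\in\R^N$,
$$\Var\Big(\sum_tf_tY_t\Big)=\sigma^2\sum_{t}f_t^2+\sigma^2N^2\sum_{t<N}(f_t-f_{t+1})^2 .$$
We also have $|f_l|\le\min_t|f_t|+\sum_{t<N}|f_t-f_{t+1}|$. By Cauchy--Schwarz,
$$f_l^2\le\frac2N\sum_tf_t^2+2N\sum_{t<N}(f_t-f_{t+1})^2=\tau^{-2}\Var\Big(\sum_tf_tY_t\Big).$$
So the covariance matrix of $Y$ remains positive semidefinite when $\tau^2$ is subtracted from its $(l,l)$ entry. We take the result as the covariance of $Y'$.
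\end{proof}

\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be two laws of a finite random sequence. Suppose that their conditional laws for the $j$th term, given the earlier terms, are mutually absolutely continuous and have squared Hellinger distance $h_j$. If $S=\EE_P\sum_jh_j$, then $\TV(P,P')\le3S^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $0<S<1$. Put $\vartheta=S^{2/3}$. Let $P''$ draw the $j$th term as $P'$ does if $h_1+\dots+h_j\le\vartheta$, and as $P$ does otherwise. This condition depends only on the earlier terms. Let $h_j''$ be the conditional squared distances between $P$ and $P''$, so that $\sum_jh''_j\le\vartheta$.

Under $P$, the square root of the $j$th conditional likelihood ratio has conditional mean $1-h_j''/2$. Hence
$$\EE_P\Big[\sqrt{dP''/dP}\,\Big/\prod_j(1-h_j''/2)\Big]=1 .$$
The product is at least $1-\vartheta/2$. Thus $\EE_P\sqrt{dP''/dP}\ge1-\vartheta/2$, which gives $H^2(P,P'')\le\vartheta$ and $\TV(P,P'')\le\sqrt\vartheta$.

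The laws $P'$ and $P''$ agree on the event $\sum_jh_j\le\vartheta$. By Markov's inequality,
$$\TV(P',P'')\le P''\Big(\sum_jh_j>\vartheta\Big)\le\frac S\vartheta+\sqrt\vartheta .$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We condition on the internal randomness, so that the rule is deterministic. We complete the last window, if necessary, with idle steps in which $\phi_t=0$. Let ${\sf P}_\ba$ be the law of all the read-outs when the inputs are drawn from $P_\ba$. Let $\bar{\sf P}$ be their law when the inputs are drawn independently from $\bar P$. The law $\bar{\sf P}$ does not depend on $\ba$.

\emph{One window.} Fix a window and all the read-outs before it. For $0\le l\le N$, let ${\sf H}_l$ be the law of the read-outs in the window when its first $l$ inputs come from $\bar P$ and the others from $P_\ba$. The conditional laws of the window under ${\sf P}_\ba$ and $\bar{\sf P}$ are ${\sf H}_0$ and ${\sf H}_N$. Both have positive densities, because $Y$ in \eqref{eq:dO} is a nondegenerate Gaussian.

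To compare ${\sf H}_{l-1}$ with ${\sf H}_l$, decompose the noise at step $l$ as in Lemma \ref{lem:noise}. Condition on $Y'$ and on the first $l-1$ inputs. These variables have the same law in the two cases, and that law does not depend on $\ba$. They determine the read-outs before step $l$, and hence $\phi_l$ and $\cE=\cE(l)$. In both cases the remaining read-outs are generated by the same Markov kernel from the vector
$$\cE\phi_l(\bx(l))+\tau\Xi .$$
Since $\|\cE\|\le1$, this vector has the same law as
$$\cE\big(\phi_l(\bx(l))+\tau\Xi_1\big)+\tau(\bI-\cE\cE^T)^{1/2}\,\Xi_2 ,$$
with $\Xi_1,\Xi_2$ independent standard Gaussian vectors. It is thus itself obtained by a Markov kernel from $\phi_l(\bx(l))+\tau\Xi_1$.

We have $\tau^2=\sigma^2N/2\ge d/2$, so Lemma \ref{lem:one} applies. After averaging over the conditioning variables, it gives
$$\Av H^2({\sf H}_{l-1},{\sf H}_l)\le\frac{C\Gamma d}{\sigma^2N}.$$
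The distance is zero if step $l$ is idle. Suppose the window has $N'$ steps that are not idle. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:window}
\Av H^2({\sf H}_0,{\sf H}_N)\le N\sum_{l=1}^N\Av H^2({\sf H}_{l-1},{\sf H}_l)\le\frac{C\Gamma dN'}{\sigma^2}.
\end{equation}

\emph{All windows.} The bound \eqref{eq:window} holds for every history. Apply Lemma \ref{lem:chain} to the sequence of windows, with $P=\bar{\sf P}$ and $P'={\sf P}_\ba$. Since $\bar{\sf P}$ does not depend on $\ba$, we may exchange $\Av$ with the expectation over histories. Jensen's inequality then gives
$$\Av\TV(\bar{\sf P},{\sf P}_\ba)\le C\big(\Gamma dT/\sigma^2\big)^{1/3}.$$
Under $\bar{\sf P}$ the learned vector is independent of $\ba$. In that case $\cos^2\theta$ has mean $1/n$, so $\PP(\cos\theta\ge m)\le1/(nm^2)$. Adding the total variation bound proves the inequality. The argument used only the number of linear forms seen by each increment, which proves the last sentence of the theorem.
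\end{proof}

\section*{Text S3 -- The gated Oja rule}

In this Text $k=2p+2$ and $\EE s^{2k}<\infty$. Constants may depend on the source, on $Q$ and on $\delta$. We use Gaussian hypercontractivity \cite[Chapters 5 and 6]{Janson}: a polynomial $f$ of degree at most $j$ satisfies, under $P_0$,
\begin{equation}\label{eq:hyper}
\|f\|_q\le(q-1)^{j/2}\|f\|_2\quad(q\ge2),\qquad P_0(|f|>t\|f\|_2)\le C_je^{-c_jt^{2/j}}\quad(t>0).
\end{equation}

\begin{lemma}\label{lem:mom}
Let $f$ be a polynomial of degree at most $k$, and let $f^{\rm top}$ be its homogeneous part of degree $k$. Then
\begin{equation}\label{eq:poly}
\EE_\ba f=\EE_0f+\kappa f^{\rm top}(\ba),\qquad\EE_\ba f^2\le C\,\EE_0f^2 .
\end{equation}
Moreover, \eqref{eq:M} holds, and there is a constant $K$ such that
$$\EE_\ba\big(y\,\bu^T\bG\bx\big)^2\le K\|\bu\|^2$$
for all $\bu\in\R^n$ and all unit weight vectors $\bw$.
\end{lemma}

\begin{proof}
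Regard $f$ as a polynomial in $s=\ba^T\bx$. The coefficient of $s^k$ is the constant $f^{\rm top}(\ba)$, and the lower moments of $s$ are Gaussian. This gives the first identity. Next, expand $f$ in the orthonormal Hermite polynomials of $s$, with coefficients that depend on the component of $\bx$ orthogonal to $\ba$. The second bound follows from Cauchy--Schwarz and $\EE s^{2k}<\infty$.

Each $g_i$ is even in every coordinate. Hence $\EE_0[g_ix_ix_l]=0$ for $l\ne i$. The same holds for $l=i$ by the choice of $c_r$. The top part of $g_ix_ix_l$, evaluated at $\ba$, is $D_{ii}a_ia_l$. This proves \eqref{eq:M}.

Under $P_0$, the variable $z_i$ is a centered quadratic of variance 2. By \eqref{eq:hyper}, $|c_r|\le C$ and $\EE_0[x_i^2g_i^2]\le C$. The variables $x_ig_i$ are orthogonal, again by parity, so $\EE_0(\bu^T\bG\bx)^2\le C\|\bu\|^2$. Cauchy--Schwarz and \eqref{eq:hyper} give the same bound, with a larger constant, for $\EE_0(y\,\bu^T\bG\bx)^2$. Finally we apply \eqref{eq:poly}.
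\end{proof}

Define
$$\lambda=|\kappa|\,\ba^T\bE\bD\ba,\qquad\bw_*=\frac{\bE\bD\ba}{\ba^T\bE\bD\ba},\qquad\beta=\|\bw_*\|,\qquad V=K+\sigma_1^2 .$$
Note that $\ba^T\bw_*=1$, so $\beta\ge1$.

\begin{lemma}\label{lem:dyn}
Fix $\ba$ with $\lambda>0$. Put $\mu=\gamma N\lambda$ and $\eta=V\gamma n/\lambda$. Suppose that
$$\eta\le\frac{\delta^5}{60\beta^4},\qquad n\ge\frac{4\beta^2}{\delta^5},\qquad(1+\mu)^J\ge n^2,\qquad\mu J\le n .$$
Then after $J$ epochs of \eqref{eq:oja}, $\tan\theta\le\|\bw_*-\ba\|+\delta$ with probability at least $1-3\delta$.
\end{lemma}

\begin{proof}
Let $\bv_0$ be the initial weight vector, and set $\bv_{j+1}=\bv_j+\gamma\|\bv_j\|\Delta_j$. Then $\bv_j$ points along the weight vector after $j$ epochs. Put $\alpha_j=\ba^T\bv_j$ and $q=1+\mu$. By Lemma \ref{lem:mom},
$$\bv_{j+1}=\bv_j+\mu\alpha_j\bw_*+\zeta_j ,$$
where, conditionally on the past, $\zeta_j$ has mean zero and
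$$\EE(\bu^T\zeta_j)^2\le\gamma^2VN\|\bu\|^2\|\bv_j\|^2=\frac{\eta\mu}n\|\bu\|^2\|\bv_j\|^2\qquad\text{for all }\bu .$$
Let $\tilde\bv_j=(\bI-\bw_*\ba^T)\bv_j$, so that $\bv_j=\alpha_j\bw_*+\tilde\bv_j$. Then
$$\alpha_{j+1}=q\alpha_j+\ba^T\zeta_j,\qquad\tilde\bv_{j+1}=\tilde\bv_j+(\bI-\bw_*\ba^T)\zeta_j .$$
The squared Frobenius norm of $\bI-\bw_*\ba^T$ is $n-2+\beta^2\le n\beta^2$.

Write $A_j=\EE\alpha_j^2$, $U_j=\EE\|\tilde\bv_j\|^2$ and $W_j=\EE\|\bv_j\|^2$. We have $A_0=1/n$, $U_0\le\beta^2$ and
$$W_j\le2\beta^2A_j+2U_j,\qquad U_{j+1}\le U_j+\eta\mu\beta^2W_j .$$
We claim that for all $j\le J$,
\begin{equation}\label{eq:ind}
A_j\le\frac{2q^{2j}}n,\qquad U_j\le\beta^2q^j+\frac{8\eta\beta^4q^{2j}}n .
\end{equation}
This holds for $j=0$. Suppose it holds up to some $j<J$. Since $\eta\beta^2\le1/16$, we get $W_l\le2\beta^2q^l+5\beta^2q^{2l}/n$ for $l\le j$. Consequently
$$U_{j+1}\le\beta^2q^j(1+2\eta\beta^2\mu)+\frac{\eta\beta^4(8+5\mu)q^{2j}}n\le\beta^2q^{j+1}+\frac{8\eta\beta^4q^{2j+2}}n .$$
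The sequence $\alpha_l/q^l$ is a martingale, and
\begin{equation}\label{eq:mart}
\EE\Big(\frac{\alpha_{j+1}}{q^{j+1}}-\alpha_0\Big)^2\le\frac{\eta\mu}n\sum_{l\le j}\frac{W_l}{q^{2l+2}}\le\frac{\eta\beta^2}n\Big(2+\frac{5\mu J}n\Big)\le\frac{7\eta\beta^2}n .
\end{equation}
Hence $A_{j+1}\le q^{2j+2}(1+7\eta\beta^2)/n\le2q^{2j+2}/n$, which completes the induction.

The density of $\sqrt n\,\alpha_0$ is at most $1/\sqrt{2\pi}$, so $\PP(|\alpha_0|<\delta/\sqrt n)\le\delta$. By \eqref{eq:mart}, \eqref{eq:ind} and Markov's inequality,
$$\PP\Big(\Big|\frac{\alpha_J}{q^J}-\alpha_0\Big|>\frac\delta{2\sqrt n}\Big)\le\frac{28\eta\beta^2}{\delta^2},\qquad
\PP\Big(\|\tilde\bv_J\|>\frac{\delta^2q^J}{2\sqrt n}\Big)\le\frac{4\beta^2}{\delta^4n}+\frac{32\eta\beta^4}{\delta^4}.$$
The three probabilities sum to at most $3\delta$. Outside these events, $\|\tilde\bv_J\|\le\delta|\alpha_J|$. Therefore
$$\tan\theta=\|\bv_J/\alpha_J-\ba\|\le\|\bw_*-\ba\|+\delta .\qedhere$$
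\end{proof}

\begin{lemma}\label{lem:rand}
Let $\bar D=r^{p/2}n^{-p}$. There are constants $c_1,C_1>0$ such that, for all large $n$, all $r$ and all neighborhoods, with probability at least $1-\delta$ over $\ba$,
$$c_1\bar D\le\lambda\le C_1\bar D,\qquad\beta\le C_1,\qquad\|\bw_*-\ba\|\le C_1/\sqrt r .$$
\end{lemma}

\begin{proof}
We have $D_{ii}=\bar DS_i^{\,p}$, where $S_i=(n/r)\sum_{j\in\cN_i}a_j^2$. Write $\ba={\bf g}/\|{\bf g}\|$. Then $S_i$ is the conditional expectation, given $\ba$, of the mean of the $r$ squared coordinates of ${\bf g}$ in $\cN_i$. Jensen's inequality gives $\Av|S_i-1|^l\le C_lr^{-l/2}$ for every $l\ge1$. Since $\Av a_i^4\le3/n^2$, Cauchy--Schwarz yields
$$\Av\|\bD\ba/\bar D-\ba\|^2=\sum_i\Av\big[a_i^2(S_i^{\,p}-1)^2\big]\le C/r .$$
The signs of the $a_i$ are independent and symmetric, and $\bD$ does not depend on them. Thus $\Av(\be^T\bD\ba)^2=\Av\|\bD\ba\|^2/n\le C\bar D^2/n$. By \eqref{eq:E} and Markov's inequality, with probability at least $1-\delta$,
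\begin{equation}\label{eq:close}
\|\bD\ba/\bar D-\ba\|\le C/\sqrt r,\qquad\|\bE\bD\ba-Q'\bD\ba\|\le C\bar D/\sqrt n .
\end{equation}

Since $i\in\cN_i$, we always have
$$\ba^T\bD\ba/\bar D\ge(n/r)^p\sum_ia_i^{2p+2}\ge r^{-p}.$$
On the event \eqref{eq:close}, therefore, $\ba^T\bD\ba/\bar D\ge\max(r^{-p},1-C/\sqrt r)$. This is bounded below by a positive constant independent of $r$. Because $Q'\to Q>0$, the bounds on $\lambda$ follow for large $n$. Finally, \eqref{eq:close} shows that $\bE\bD\ba/\bar D$ is within $C/\sqrt r$ of $Q'\ba$. Dividing its component orthogonal to $\ba$ by $\ba^T\bE\bD\ba/\bar D$ gives the bound on $\|\bw_*-\ba\|$, and hence on $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oja}]
We work on the event of Lemma \ref{lem:rand}. The learning rate is $\gamma=c\bar D/((1+\sigma_1^2)n)$. Since $\bar D^2\le1/n$ and $N\le n^2$, a small enough $c$ gives both $\eta\le\delta^5/(60\beta^4)$ and $\mu\le1$. Take
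$$J=\Big\lceil\frac{2\log_2n}{c_1\gamma N\bar D}\Big\rceil .$$
Then $(1+\mu)^J\ge2^{\mu J}\ge n^2$. For large $n$ we also have $\mu J\le C\log n\le n$ and $n\ge4\beta^2/\delta^5$. By Lemma \ref{lem:dyn}, $\tan\theta\le\delta+C_1/\sqrt r$ with overall probability at least $1-4\delta$. The number of samples is
$$JN\le C(1+\sigma_1^2)\,n\bar D^{-2}\log n+N ,$$
and $n\bar D^{-2}=n^{k-1}/r^p\ge n^2\ge N$. Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Part (a) is Theorem \ref{thm:lower} with $d=n$ and $m=\delta$.

For part (b), put $(r',\varepsilon')=(r,\varepsilon)$ if $\varepsilon^2r^p\ge1$, and $(r',\varepsilon')=(1,1)$ otherwise. In both cases $\varepsilon'^2r'^p\ge(1+\varepsilon^2r^p)/2$. Let $B=C_2(\log n)^{k/2}$, with $C_2$ a large constant, and write $[\,\cdot\,]$ for clipping to $[-1,1]$. The rule uses only the exact read-outs, which occur every $N=\lceil n/\sigma^2\rceil\le n^2$ steps. We first analyze it as if clipping never occurred.

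\emph{Search.} Use the increments $\phi_i=\varepsilon'[\sgn(\kappa)\,yx_ig_i/B]$, with gates of range $r'$. They have range at most $r$ and strength at most $\varepsilon$. Indeed, take $\psi_i=0$ in the first case and $\psi_i=\phi_i$ in the second. Let $\Delta$ be $B/\varepsilon'$ times the change in the read-out over an epoch, and update the weights as in \eqref{eq:oja}. This is the gated rule with $\sigma_1=\sigma B/\varepsilon'$. By Theorem \ref{thm:oja}, after at most $CB^2T_0\log n$ samples it reaches a unit vector $\bw$ with $|\ba^T\bw|\ge c$, with probability at least $1-\delta/2$.

\emph{Refinement.} Hold this $\bw$ fixed for $nN\le CT_0$ further samples. Use the synapse-specific increments $[x_i\mathrm{He}_{k-1}(y)/B]$, where $\mathrm{He}_{k-1}$ is the monic Hermite polynomial. By \eqref{eq:poly},
$$\EE_\ba\big[\bx\,\mathrm{He}_{k-1}(y)\big]=\kappa(\ba^T\bw)^{k-1}\ba,\qquad\EE_\ba\|\bx\,\mathrm{He}_{k-1}(y)\|^2\le Cn .$$
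The change in the read-out, multiplied by $B/(nN)$, is therefore $\kappa(\ba^T\bw)^{k-1}\bE\ba$ plus an error of mean square at most $CB^2/N$, which tends to zero. Moreover $\|\bE\ba-Q'\ba\|\le|\be^T\ba|$, which has mean square $1/n$. The rule outputs the direction of this change in the read-out. On the event that the search succeeded, $\theta\to0$ in probability.

\emph{Clipping.} Given the past, each of $yx_ig_i$ and $x_i\mathrm{He}_{k-1}(y)$ is a polynomial of degree at most $k$ with bounded $L^2(P_0)$ norm. By regularity and Cauchy--Schwarz, $P_\ba(A)\le\sqrt{(1+\chi^2)P_0(A)}$ for every event $A$. If $C_2$ is large, \eqref{eq:hyper} shows that each such polynomial exceeds $B$ in absolute value with probability at most $n^{-k-2}$. For large $n$ there are at most $n^k$ steps, each with $n$ increments. So with probability at least $1-1/n$ no increment is clipped, and the rule coincides with the one analyzed above. The total number of samples is at most $CT_0(\log n)^{k+1}$.
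\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCS} Y. Bahroun, D. B. Chklovskii and A. M. Sengupta. A normative and biologically plausible algorithm for independent component analysis. NeurIPS, 2021. arXiv:2111.08858.

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:2003.10409.

\bibitem{Brito} C. S. Brito. Scaling of learning time for high dimensional inputs. arXiv:2603.01184, 2026.

\bibitem{Cardoso} J.-F. Cardoso. Source separation using higher order moments. ICASSP, 1989.

\bibitem{CA} K. J. A. Cox and P. R. Adams. Hebbian crosstalk prevents nonlinear unsupervised learning. \emph{Front. Comput. Neurosci.} 3, 2009. arXiv:0802.2967.

\bibitem{DNGL} A. Damian, E. Nichani, R. Ge and J. D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. NeurIPS, 2023.

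\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52, 2024. arXiv:2204.07526.

\bibitem{Elliott} T. Elliott. Cross-talk induces bifurcations in nonlinear models of synaptic plasticity. \emph{Neural Comput.} 24, 2012.

\bibitem{EB} F. Engert and T. Bonhoeffer. Synapse specificity of long-term potentiation breaks down at short distances. \emph{Nature} 388, 1997.

\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

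\bibitem{HS} C. D. Harvey and K. Svoboda. Locally dynamic synaptic learning rules in pyramidal neuron dendrites. \emph{Nature} 450, 2007.

\bibitem{HSSS} S. B. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC, 2016.

\bibitem{HO} A. Hyv\"arinen and E. Oja. Independent component analysis by general nonlinear Hebbian-like learning rules. \emph{Signal Processing} 64, 1998.

\bibitem{JJKNS} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX--RANDOM, 2009.

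\bibitem{JKMS} N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.

\bibitem{Oja} E. Oja. A simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.

\bibitem{RCA} A. R\u{a}dulescu, K. Cox and P. Adams. Hebbian inspecificity in the Oja model. arXiv:0801.1931, 2008.

\bibitem{RB} M. Rattray and G. Basalyga. Scaling laws and local minima in Hebbian ICA. NIPS, 2001.

\bibitem{RBG} F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896, 2025.

\end{thebibliography}

\end{document}
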